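# The price of sparsity in modifying the inertia of a matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

Higham and Cheng found the smallest perturbation to the (1,1) block of a nonsingular symmetric matrix that adds $k$ nonnegative eigenvalues. This perturbation is usually full. We ask by what factor, in the worst case, its norm must grow if it is confined to a sparsity pattern $\Gamma$ containing the diagonal. In the spectral norm the factor is known to be 1. We show that in the trace norm it is exactly the Lovász number $\vartheta(\Gamma)$. In the Schatten $p$-norm it is at most $\vartheta(\Gamma)^{1/p}$ for $1\le p\le2$, and for band, chordal and other perfect patterns it equals $\alpha(\Gamma)^{1/p}$ for every $p$, where $\alpha$ is the independence number. For general patterns the factor is intractable for every rational $p$ with $1<p<\infty$, and in particular in the Frobenius norm. For fixed $k$ it is NP-hard to approximate within any constant factor. For block patterns, its supremum over $k$ and the block size cannot be approximated within any constant factor by any algorithm.

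*AMS classification:* 15A42; 15A60; 05C50; 68Q17

*Keywords:* Inertia; KKT matrix; Sparsity; Schatten norm; Lovász number; Undecidability

## 1. Introduction

A Newton method that meets negative curvature usually perturbs its Hessian before taking a step. Modified Cholesky algorithms do this for unconstrained problems, some with diagonal perturbations and some with full ones [7]. For constrained problems the matrix to be corrected has the form

$$C=\begin{bmatrix}H&A\\A^T&-D\end{bmatrix},\qquad H\in\mathbb R^{n\times n},\quad A\in\mathbb R^{n\times m},\tag{1.1}$$

with $H$ and $D$ symmetric, and only $H$ may be changed. Higham and Cheng [13] found a perturbation of $H$ that adds $k$ nonnegative eigenvalues to $C$ and is minimal in every unitarily invariant norm. Since it destroys sparsity, they also showed that a multiple of the identity does equally well in the spectral norm. This leaves open what sparsity costs in the other norms, and how the cost depends on which entries may be changed. We call the worst-case ratio of the sparse optimum to the full one the *price* of the pattern.

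We know of no earlier study of this ratio, but its dual is related to inequalities in spectral graph theory. Ando and Lin [2] bound the Frobenius norm of a positive semidefinite matrix in terms of its diagonal blocks. Coutinho, Spier and Zhang [5] replace the number of blocks by a vector chromatic number, and show that a rank-constrained version of the associated semidefinite program is NP-hard. Elphick, Tang and Zhang [6] bound chromatic numbers using other powers of the eigenvalues. Hardness results of a different kind, for making a given matrix semidefinite and of low rank by a diagonal change, are in [20].

In Section 2 we define the price. In Section 3 we characterize it by duality and show that the worst case arises for Karush–Kuhn–Tucker (KKT) matrices whose Hessian already has the given pattern. Section 4 gives an explicit block diagonal perturbation, which determines the price of many common patterns. In Section 5 we show that the price in the trace norm is the Lovász number, and we derive a bound for the Schatten $p$-norms with $p\le2$.

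Our main result is in Section 6. Although the price is easy to compute for $p=1$ and $p=\infty$, for each rational $p$ in between it is NP-hard to approximate when $k$ is fixed, and its supremum over $k$ and all block sizes is uncomputable, even to within a constant factor. The proof uses the PCP theorem and the theorem $\mathrm{MIP}^*=\mathrm{RE}$. Section 7 discusses practical consequences.

## 2. Sparsity patterns and their price

A *pattern* is a graph $\Gamma$ on $\{1,\dots,n\}$. Its *positions* are the pairs $(i,j)$ for which $i=j$ or $i$ and $j$ are adjacent. We write $\mathcal S_\Gamma$ for the real symmetric matrices that vanish outside these positions. Replacing every entry by an $s\times s$ block gives the *block pattern* $\Gamma^{[s]}$.

We use three graph parameters: the independence number $\alpha$, the Lovász number $\vartheta$ [15], and the least number $\bar\chi$ of cliques that partition the vertices. They satisfy $\alpha\le\vartheta\le\bar\chi$, and they take the same values on $\Gamma^{[s]}$ as on $\Gamma$. For perfect graphs all three agree [9]. The first four of the following patterns are perfect.

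1. The diagonal pattern has $\alpha=n$.
2. The band pattern with semibandwidth $w$ has $\alpha=\lceil n/(w+1)\rceil$.
3. The five-point pattern on a rectangular grid with $n$ nodes has $\alpha=\lceil n/2\rceil$.
4. The filled pattern of a sparse Cholesky factorization is chordal.
5. The periodic tridiagonal pattern of order 5 has $\alpha=2$, $\vartheta=\sqrt5$ and $\bar\chi=3$.

Throughout, $\|\cdot\|$ is a unitarily invariant norm, and $\|\cdot\|'$ is its dual with respect to $\langle X,Y\rangle=\operatorname{tr}(X^TY)$. The Schatten $p$-norm is written $|\cdot|_p$, so that $p=1,2,\infty$ give the trace, Frobenius and spectral norms, and $1/p+1/q=1$. We write $X\succeq Y$ if $X-Y$ is positive semidefinite. We use freely the fact that taking a submatrix or a block diagonal part does not increase a unitarily invariant norm.

Let $\psi^{(k)}(C)$ be the least $\|\Delta\|$ over symmetric $\Delta$ for which replacing $H$ by $H+\Delta$ adds at least $k$ nonnegative eigenvalues to $C$. The following is Theorem 6.2 of [13].

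**Theorem 2.1 (Higham and Cheng).** *Let $C$ be nonsingular, and let $C^{-1}(1{:}n,1{:}n)$ have eigenvalues $\gamma_1\le\dots\le\gamma_n$ and orthonormal eigenvectors $u_i$. A feasible perturbation exists if and only if at least $k$ of the $\gamma_i$ are negative. In that case*

$$P=-\sum_{i=1}^k\gamma_i^{-1}u_iu_i^T\tag{2.1}$$

*is optimal in every unitarily invariant norm.*

Let $\psi_\Gamma^{(k)}(C)$ be the corresponding minimum over $\Delta\in\mathcal S_\Gamma$. The price of $\Gamma$ is

$$\rho_k(\Gamma)=\sup\frac{\psi_\Gamma^{(j)}(C)}{\psi^{(j)}(C)},\tag{2.2}$$

where the supremum is over $1\le j\le k$ and all nonsingular matrices (1.1), with any $m\ge0$, for which a feasible perturbation exists. In the Schatten $p$-norm we write $\rho_{k,p}(\Gamma)$. For block patterns we also define

$$\rho_{*,p}(\Gamma)=\sup_{k,s\ge1}\rho_{k,p}(\Gamma^{[s]}).\tag{2.3}$$

Theorem 6.3 of [13] implies that $\rho_{k,\infty}(\Gamma)=1$ for all $\Gamma$ and $k$.

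## 3. A dual characterization

The matrix (2.1) is positive semidefinite of rank $k$, and every $\Delta\succeq P$ is also feasible. This suggests defining, for $P\succeq0$,

$$c_\Gamma(P)=\min\{\|\Delta\|:\Delta\in\mathcal S_\Gamma,\ \Delta\succeq P\}.$$

We call $(X,Y)$ an *admissible pair* if $X$ and $Y$ are nonzero positive semidefinite matrices that agree in all positions of $\Gamma$.

**Lemma 3.1.** *For nonzero $P\succeq0$, $c_\Gamma(P)$ is the maximum of $\langle X,P\rangle/\|Y\|'$ over admissible pairs.*

**Proof.** If $\Delta\in\mathcal S_\Gamma$, $\Delta\succeq P$ and $(X,Y)$ is admissible, then

$$\langle X,P\rangle\le\langle X,\Delta\rangle=\langle Y,\Delta\rangle\le\|Y\|'\|\Delta\|.\tag{3.1}$$

For the converse, note that a large multiple of $I$ is strictly feasible. Hence there is a Lagrange multiplier $X\succeq0$ with

$$c_\Gamma(P)=\min_{\Delta\in\mathcal S_\Gamma}\big(\|\Delta\|-\langle X,\Delta-P\rangle\big).$$

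By homogeneity, $\langle X,\Delta\rangle\le\|\Delta\|$ on $\mathcal S_\Gamma$ and $c_\Gamma(P)=\langle X,P\rangle$. The Hahn–Banach theorem, followed by symmetrization, gives a symmetric $Y$ with $\|Y\|'\le1$ that agrees with $X$ in the positions of $\Gamma$. Split $Y=Y_+-Y_-$ into its positive and negative parts. Then $(X+Y_-,Y_+)$ is admissible, $\|Y_+\|'\le1$, and $\langle X+Y_-,P\rangle\ge c_\Gamma(P)$. □

**Theorem 3.2.** *For every pattern and every unitarily invariant norm,*

$$\rho_k(\Gamma)=\sup_P\frac{c_\Gamma(P)}{\|P\|}=\sup_{P,X,Y}\frac{\langle X,P\rangle}{\|P\|\,\|Y\|'},\tag{3.2}$$

*where $P\succeq0$ is nonzero of rank at most $k$ and $(X,Y)$ is admissible. The supremum (2.2) is unchanged if we require that $D=0$, that $H\in\mathcal S_\Gamma$, and that $j$ is the number of negative eigenvalues of the projected Hessian.*

**Proof.** The second equality is Lemma 3.1. Theorem 2.1 and the remark that opens this section show that $\rho_k(\Gamma)$ is at most the middle expression.

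Now fix $P$. Let $\Delta_*$ attain $c_\Gamma(P)$, and let $(X,Y)$ be an optimal pair with $\|Y\|'=1$. Equality in (3.1) gives $\langle X,\Delta_*-P\rangle=0$, and so $(\Delta_*-P)X=0$. Let the columns of $Z$ and $A$ be orthonormal bases for the range and null space of $X$, respectively. Put $D=0$ and $H=\epsilon I-\Delta_*\in\mathcal S_\Gamma$. The projected Hessian is

$$Z^THZ=\epsilon I-Z^TPZ.$$

Since $\langle X,P\rangle>0$, the rank $j$ of $Z^TPZ$ satisfies $1\le j\le k$. For small $\epsilon>0$, $Z^THZ$ is nonsingular with $j$ negative eigenvalues.

For any symmetric $H$ we have $\operatorname{inertia}(C)=\operatorname{inertia}(Z^THZ)+(m,m,0)$; see [10] or the proof of Theorem 2.1 in [13]. Thus our $C$ is nonsingular, and $\Delta$ adds $j$ nonnegative eigenvalues exactly when $Z^T(H+\Delta)Z\succeq0$. The choice $\Delta=P$ is feasible, so $\psi^{(j)}(C)\le\|P\|$. Any feasible $\Delta\in\mathcal S_\Gamma$ has $\langle X,H+\Delta\rangle\ge0$, whence

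$$\|\Delta\|\ge\langle X,\Delta\rangle\ge c_\Gamma(P)-\epsilon\operatorname{tr}X.$$

Letting $\epsilon\to0$ completes the proof. □

## 4. Modifying the inertia: A block diagonal perturbation

Suppose that the vertices of $\Gamma$ are partitioned into cliques $I_1,\dots,I_N$. Write

$$P=Q\operatorname{diag}(\lambda_1,\dots,\lambda_k)Q^T,\qquad Q^TQ=I_k,\quad\lambda_1\ge\dots\ge\lambda_k>0.$$

For each $t$ take a QR factorization $Q(I_t,:)=U_tR_t$, where $U_t$ has $k_t=\min(k,|I_t|)$ orthonormal columns and $R_t$ is upper trapezoidal. Let $\Delta\in\mathcal S_\Gamma$ be block diagonal, with

$$\Delta(I_t,I_t)=U_t\operatorname{diag}(\lambda_1,\dots,\lambda_{k_t})U_t^T.\tag{4.1}$$

**Theorem 4.1.** *The matrix (4.1) satisfies $\Delta\succeq P$. With singular values in decreasing order, $\sigma_i(\Delta)\le\sigma_{\lceil i/N\rceil}(P)$ for all $i$.*

**Proof.** Let $\Pi_j$ be the orthogonal projector onto the first $j$ columns of $Q$. Let $\Pi_j'$ be the block diagonal projector whose $t$th block projects onto the first $\min(j,k_t)$ columns of $U_t$. Because each $R_t$ is upper trapezoidal, the range of $\Pi_j'$ contains that of $\Pi_j$. With $\lambda_{k+1}=0$,

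$$\Delta=\sum_{j=1}^k(\lambda_j-\lambda_{j+1})\Pi_j'\succeq\sum_{j=1}^k(\lambda_j-\lambda_{j+1})\Pi_j=P.$$

Each index $j$ contributes at most $N$ eigenvalues $\lambda_j$ to $\Delta$, which gives the bound on the singular values. □

For $N=1$ we recover $P$, and for $N=n$ we obtain $\lambda_1I$. These are the two perturbations in Section 6 of [13]. The resulting Frobenius norm bound is dual to the inequality of Ando and Lin [2].

**Corollary 4.2.** *For $1\le p\le\infty$ and all $k$,*

$$\alpha(\Gamma)^{1/p}\le\rho_{k,p}(\Gamma)\le\rho_{*,p}(\Gamma)\le\bar\chi(\Gamma)^{1/p}.$$

*If $\Gamma$ is perfect, equality holds throughout.*

**Proof.** The upper bound follows from Theorems 3.2 and 4.1, applied to $\Gamma^{[s]}$. For the lower bound, let $u$ be the indicator vector of a largest independent set. In (3.2) take $X=uu^T$, $Y=\operatorname{diag}(u)$ and $P=X/\alpha$. The ratio is $\alpha/\alpha^{1/q}=\alpha^{1/p}$. □

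For example, a band perturbation of semibandwidth $w$ has price exactly $\lceil n/(w+1)\rceil^{1/2}$ in the Frobenius norm.

## 5. Modifying the inertia: Bounds from the Lovász number

We need two facts from [15], Theorems 3 and 5. Let $\mathbf1$ be the vector of ones.

First, there is a symmetric $M$ with largest eigenvalue $\vartheta$ whose entries equal 1 on the diagonal and outside the positions of $\Gamma$. Hence $\Theta=(\vartheta I-M+\mathbf1\mathbf1^T)/\vartheta$ satisfies

$$\Theta\in\mathcal S_\Gamma,\qquad\operatorname{diag}(\Theta)=\mathbf1,\qquad\vartheta\Theta\succeq\mathbf1\mathbf1^T.\tag{5.1}$$

Second, there is an $X\succeq0$ with largest eigenvalue $\vartheta$ that has unit diagonal and vanishes on the edges of $\Gamma$.

These facts give the price in the trace norm at once. A related interpretation of $\vartheta$, as an index of an operator system, appears in [3]. We write $\circ$ for the Hadamard product.

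**Theorem 5.1.** *For all $k$, $\rho_{k,1}(\Gamma)=\rho_{*,1}(\Gamma)=\vartheta(\Gamma)$. The upper bound is achieved by*

$$\Delta=\vartheta\,\Theta\circ P.\tag{5.2}$$

**Proof.** By (5.1) and the Schur product theorem, $\Delta\in\mathcal S_\Gamma$, $\Delta\succeq P$ and $\operatorname{tr}\Delta=\vartheta\operatorname{tr}P$. For the lower bound, take $X$ as in the second fact, $Y=I$, and $P=uu^T$ with $u$ a dominant unit eigenvector of $X$. The same arguments apply to $\Gamma^{[s]}$. □

The next result extends the upper bound to $p\le2$. The case $p=2$ also follows from [5].

**Theorem 5.2.** *For $1\le p\le2$, $\rho_{*,p}(\Gamma)\le\vartheta(\Gamma)^{1/p}$.*

**Proof.** We may assume that $p>1$, so that $2\le q<\infty$. By Theorem 3.2 and the invariance of $\vartheta$ under blocking, it suffices to prove that $\operatorname{tr}X^q\le\vartheta^{q-1}\operatorname{tr}Y^q$ for every admissible pair.

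Let $X=\sum_i x_iu_iu_i^T$ and $Y=\sum_j y_jw_jw_j^T$ be spectral decompositions, and put

$$m_{ij}=u_i^T(\Theta\circ w_jw_j^T)u_i.$$

Then $m_{ij}\ge0$ and $\sum_jm_{ij}=1$. From (5.1), $X\preceq\vartheta\,\Theta\circ X=\vartheta\,\Theta\circ Y$, so $x_i\le\vartheta\sum_jm_{ij}y_j$. Since $q-1\ge1$, Jensen's inequality gives

$$\operatorname{tr}X^q\le\vartheta^{q-1}\sum_{i,j}x_im_{ij}y_j^{q-1}=\vartheta^{q-1}\langle X,\Theta\circ Y^{q-1}\rangle.$$

Using $\Theta\circ X=\Theta\circ Y$ a second time,

$$\langle X,\Theta\circ Y^{q-1}\rangle=\langle\Theta\circ Y,Y^{q-1}\rangle\le|\Theta\circ Y|_q\,|Y^{q-1}|_p\le\operatorname{tr}Y^q.$$

The last step holds because Hadamard multiplication by a positive semidefinite matrix with unit diagonal does not increase a unitarily invariant norm. □

The periodic tridiagonal pattern of order 5 illustrates these bounds. Let $X_{ij}=\frac15\cos(2\pi(i-j)/5)$. This matrix has eigenvalues $\frac12,\frac12,0,0,0$. With $P=X$, the ratio in (3.2) is $|X|_q/|Y|_q$. Setting to zero the entries of $X$ outside the pattern gives a positive definite $Y$, and we obtain

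$$\alpha=2<\frac{10}{7-\sqrt5}\le\rho_{2,2}(\Gamma)^2\le\sqrt5.$$

Thus the lower bound in Corollary 4.2 can be strict.

Now take $Y=X+B/6$, where $B$ is the adjacency matrix of the complement of $\Gamma$. With $\varphi=(1+\sqrt5)/2$, the eigenvalues of $Y$ are $1/3$, $(3-\varphi)/6$ twice, and $(\varphi-1)/6$ twice. As $p\to\infty$,

$$\big(|X|_q/|Y|_q\big)^p\to\exp\big(h(Y)-h(X)\big)\approx2.265>\sqrt5,$$

where $h=-\sum\lambda_i\log\lambda_i$ is the entropy of the eigenvalues. Hence the bound of Theorem 5.2 fails for all sufficiently large finite $p$.

## 6. Patterns whose price is intractable

In this section $1<p<\infty$ and $r=\max(p,q)$. We construct patterns whose price is controlled by the value of a two-player game.

A *game* consists of disjoint finite sets of questions for two players, a finite set of answers, and a nonempty finite list $\mathcal E$ of question pairs $e=(x_e,y_e)$, with repetitions allowed. Each $e$ has a set $\mathcal W_e$ of accepted answer pairs. The classical value $\omega_c$ is the largest fraction of the list that is accepted under a single assignment of answers to questions.

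A *strategy* consists of positive semidefinite matrices $M_{za}$, with $\sum_aM_{za}\preceq I$ for each question $z$, and a matrix $\Psi$ with $|\Psi|_2=1$. These matrices are complex and of any common order. The value of the strategy is

$$\frac1{|\mathcal E|}\sum_{e\in\mathcal E}\ \sum_{(a,b)\in\mathcal W_e}\big|M_{x_ea}^{1/2}\,\Psi\,M_{y_eb}^{1/2}\big|_2^2.\tag{6.1}$$

Let $\omega_k$ be the supremum of (6.1) subject to $\operatorname{rank}\Psi\le k$. Then $\omega_*=\sup_k\omega_k$ is the usual entangled value. We have

$$\omega_k\le k\,\omega_c.\tag{6.2}$$

To see this, let $\Psi=\sum_{i\le k}\sigma_iu_iw_i^*$ be a singular value decomposition. By the Cauchy–Schwarz inequality, the summand in (6.1) is at most $\sum_i(u_i^*M_{x_ea}u_i)(w_i^*M_{y_eb}w_i)$. Each $i$ contributes at most the value of a randomized classical strategy.

A *projective solution of order $d\ge1$* is a family of real $d\times d$ orthogonal projectors $\Pi_{za}$ with three properties:

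- $\sum_a\Pi_{za}=I$ for every question $z$;
- $\Pi_{x_ea}$ and $\Pi_{y_eb}$ commute for all $e,a,b$;
- $\Pi_{x_ea}\Pi_{y_eb}=0$ whenever $(a,b)\notin\mathcal W_e$.

A solution of order 1 exists exactly when $\omega_c=1$. We use the following known results.

**Theorem 6.1.** *Fix $\delta>0$.*

*(a) It is NP-hard to distinguish games with $\omega_c=1$ from games with $\omega_c\le\delta$.*

*(b) There is an algorithm that maps each Turing machine to a game such that the game has a projective solution if the machine halts, and has $\omega_*\le\delta$ if it does not.*

Part (a) is the PCP theorem [4] combined with parallel repetition [18].

Part (b) with $\delta=1/2$ is the theorem of Ji, Natarajan, Vidick, Wright and Yuen [14], Section 12. In the halting case they construct a finite-dimensional strategy of value 1 that is, in their terminology, projective, consistent and commuting. Restricting its projectors to the support of the state gives a complex projective solution, and doubling the order makes it real.

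Smaller $\delta$ is obtained by playing $t$ copies of the game in parallel. Tensor products of projective solutions solve the repeated game. If $\omega_*\le1/2$, then by Yuen's theorem [21] the repeated game has entangled value $O(\ell\,t^{-1/4}\log t)$, where $\ell$ is the length of the answers in bits and the implied constant is absolute.

We now turn a game into a pattern, assuming that every $\mathcal W_e$ is nonempty. Let $\mathcal V$ be the set of triples $v=(e,a,b)$ with $(a,b)\in\mathcal W_e$, and let $\nu=|\mathcal V|$. Such a triple gives the answer $a$ to $x_e$ and the answer $b$ to $y_e$. Two triples *conflict* if they give different answers to a common question.

For an integer $L\ge1$, let $\Gamma_L$ have vertices $(v,l)$, with $v\in\mathcal V$ and $1\le l\le L$. The vertices $(u,l)$ and $(v,l')$ are adjacent exactly when $u$ and $v$ conflict. The vertices with given $e$ and $l$ form a clique, so $\Gamma_L$ is partitioned into

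$$N=L\,|\mathcal E|$$

cliques.

The graph $\Gamma_1$ is that of Feige et al. [8]. Related graphs connect entangled games with the quantum independence number [16], and yield undecidability results for independent set games [17]. Those problems impose orthogonality conditions, whereas an admissible pair need not vanish on any edge. The $L$ copies serve to force approximate orthogonality, with an error that is independent of the block size.

**Lemma 6.2.** *If the game has a projective solution of order $d$, then $\rho_{d,p}(\Gamma_L^{[d]})=N^{1/p}$.*

**Proof.** For $v=(e,a,b)$ let $R_v=\Pi_{x_ea}\Pi_{y_eb}$. These matrices are orthogonal projectors, those with a given $e$ sum to $I$, and $R_uR_v=0$ when $u$ and $v$ conflict.

Let $V$ be the block row whose $(v,l)$ block is $R_v$, so that $VV^T=NI_d$. Put $X=V^TV$, and let $Y$ be the block diagonal matrix whose $(v,l)$ block is $R_v$. The pair $(X,Y)$ is admissible for $\Gamma_L^{[d]}$. The matrices $P=X/N$ and $Y$ are orthogonal projectors of ranks $d$ and $Nd$. The ratio in (3.2) is therefore

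$$\frac{Nd}{d^{1/p}(Nd)^{1/q}}=N^{1/p}.$$

Corollary 4.2 gives the reverse inequality. □

The bound in the other direction uses two lemmas from Appendix A.

**Lemma 6.3.** *For all $k$, $s$ and $L$,*

$$\rho_{k,p}(\Gamma_L^{[s]})\le N^{1/p}\big(\omega_k^{1/r}+6\nu L^{-1/(2p)}\big).$$

**Proof.** Let $(X,Y)$ be admissible, scaled so that $|Y|_q=L^{1/q}$. Let $P\succeq0$ have rank at most $k$ and $|P|_p=1$. Partition $X^{1/2}$ into block columns $V_{vl}$, so that the blocks of $X$ are $V_{ul}^TV_{vl'}$. Define

$$W_v=L^{-1/2}[V_{v1},\dots,V_{vL}],\qquad B_v=W_vW_v^T.$$

Then $X=L\sum_vB_v$, and the ratio in (3.2) is

$$L^{1/p}\sum_v\operatorname{tr}(PB_v).\tag{6.3}$$

The diagonal blocks of $Y$ are the matrices $V_{vl}^TV_{vl}$. By convexity,

$$\sum_v|B_v|_q^q\le\frac1L\sum_{v,l}|V_{vl}^TV_{vl}|_q^q\le\frac1L|Y|_q^q=1.\tag{6.4}$$

In particular, $|W_v|_{2q}\le1$.

Fix a question $z$. Let $F_a$ be formed by placing side by side all the $W_v$ for which $v$ gives the answer $a$ to $z$. Let $F=[F_a]_a$ and $G=F^TF$, and let $G_0$ be the block diagonal part of $G$ in the partition by answers.

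The matrix $LG$ is a principal submatrix of $X$, up to a permutation. All entries of its off-diagonal blocks lie in positions of $\Gamma_L^{[s]}$, so they agree with the corresponding entries of $Y$. Thus $L(G-G_0)$ is the difference between a principal submatrix of $Y$ and its block diagonal part. It follows that

$$|G-G_0|_q\le2L^{-1}|Y|_q=2L^{-1/p}=:\eta^2.$$

Lemma A.1 now supplies real matrices $M_{za}\succeq0$ with $\sum_aM_{za}\preceq I$ such that

$$|(I-M_{za})W_v|_{2q}\le\eta\quad\text{whenever $v$ gives the answer $a$ to $z$.}\tag{6.5}$$

We take $M_{za}=0$ if there is no such $v$.

For $v=(e,a,b)$ put $T_v=M_{y_eb}M_{x_ea}$. Each $M_{za}$ is a contraction, so (6.5) shows that $(I-T_v)W_v$ and $(I-T_v^T)W_v$ both have Schatten $2q$-norm at most $2\eta$. From

$$B_v-T_vB_vT_v=(I-T_v)W_vW_v^T+T_vW_v\big((I-T_v^T)W_v\big)^T$$

and Hölder's inequality we obtain $|B_v-T_vB_vT_v|_q\le4\eta$. Using Hölder's inequality again, then (6.4), and finally Lemma A.2,

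$$\begin{aligned}\sum_v\operatorname{tr}(PB_v)&\le\sum_v\operatorname{tr}(T_vPT_vB_v)+4\nu\eta\\&\le\Big(\sum_v|T_vPT_v|_p^p\Big)^{1/p}+4\nu\eta\\&\le|\mathcal E|^{1/p}\omega_k^{1/r}+4\nu\eta.\end{aligned}$$

Substitute this in (6.3). The result follows because $4\eta\le6L^{-1/(2p)}$ and $L\le N$. □

We can now prove the main result.

**Theorem 6.4.** *Fix $1<p<\infty$ and $0<\epsilon<1$. Consider inputs consisting of a pattern $\Gamma$ and a partition of its vertices into $N$ cliques.*

*(a) For each fixed $k\ge1$, it is NP-hard to distinguish the case $\rho_{k,p}(\Gamma)=N^{1/p}$ from the case $\rho_{k,p}(\Gamma)\le\epsilon N^{1/p}$.*

*(b) No algorithm distinguishes the case $\rho_{*,p}(\Gamma)=N^{1/p}$ from the case $\rho_{*,p}(\Gamma)\le\epsilon N^{1/p}$.*

**Proof.** We may assume that $\epsilon$ is rational. If some $\mathcal W_e$ is empty, the game has no projective solution. We then output a fixed large complete graph partitioned into single vertices, which belongs to the second case. Otherwise we output $\Gamma_L$ with

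$$L=\lceil12\nu/\epsilon\rceil^{\lceil2p\rceil}.$$

This pattern has size polynomial in that of the game, and $6\nu L^{-1/(2p)}\le\epsilon/2$.

For (a), use Theorem 6.1(a) with $\delta=(\epsilon/2)^r/k$. If $\omega_c=1$, then Lemma 6.2 with $d=1$ and Corollary 4.2 give $\rho_{k,p}(\Gamma_L)=N^{1/p}$. If $\omega_c\le\delta$, then (6.2) and Lemma 6.3 give $\rho_{k,p}(\Gamma_L)\le\epsilon N^{1/p}$.

For (b), use Theorem 6.1(b) with $\delta=(\epsilon/2)^r$. If the machine halts, then Lemma 6.2 and Corollary 4.2 give $\rho_{*,p}(\Gamma_L)=N^{1/p}$. If it does not, Lemma 6.3 bounds every term of the supremum (2.3) by $\epsilon N^{1/p}$. An algorithm that distinguished the two cases would therefore solve the halting problem. □

**Corollary 6.5.** *Fix a rational $p$ with $1<p<\infty$ and a constant $c>1$. For each fixed $k$ it is NP-hard to approximate $\rho_{k,p}(\Gamma)$ within a factor $c$. No algorithm approximates $\rho_{*,p}(\Gamma)$ within a factor $c$. Moreover, there is no computable block size $s(\Gamma)$ such that*

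$$\max_k\rho_{k,p}(\Gamma^{[s(\Gamma)]})\ge\rho_{*,p}(\Gamma)/c\quad\text{for all }\Gamma.$$

**Proof.** The first two claims follow from Theorem 6.4 with $\epsilon<1/(2c^2)$. For the third, note that for a given $s$ only $k\le ns$ matters, and for rational $p$ the supremum (3.2) is semialgebraic. It can therefore be computed to any accuracy by quantifier elimination. A computable $s(\Gamma)$ would then give a constant-factor approximation to $\rho_{*,p}(\Gamma)$. □

## 7. Practical consequences

The explicit perturbations (4.1) and (5.2) are built from the same $k$ eigenpairs as (2.1). These can be computed by the Lanczos method from a factorization of $C$, as proposed in [13].

The QR factorizations in (4.1) cost $O(nk^2)$ operations in total. For a perfect pattern and a smallest clique partition, this one perturbation has the best possible worst-case ratio in all Schatten norms at once. In the trace norm, (5.2) has the best possible worst-case ratio for every pattern. It requires one semidefinite program for $\Theta$, which is solvable to any fixed accuracy in polynomial time [11] and can be reused at every iteration of an optimization method.

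Theorem 6.4 concerns the best guarantee that holds for all matrices with a given pattern. It does not say that an individual KKT matrix is hard to correct: minimizing $\|\Delta\|$ subject to $\Delta\in\mathcal S_\Gamma$ and $Z^T(H+\Delta)Z\succeq0$ is a convex problem. What cannot be computed, even roughly, is the sharp constant in a bound relating this minimum to the full one in the Frobenius norm, uniformly in the block size.

We have not determined the largest $p$ for which the bound of Theorem 5.2 holds for all patterns, nor the complexity of $\rho_{n,p}(\Gamma)$ for general unblocked patterns when $1<p<\infty$.

## Appendix A

The matrices constructed in the first lemma form the "pretty good measurement" of [12].

**Lemma A.1.** *Let $F=[F_1,\dots,F_t]$ be real, $G=F^TF$ and $G_0=\operatorname{diag}(F_a^TF_a)$, and let $1\le q<\infty$. There are real matrices $M_a\succeq0$ with $\sum_aM_a\preceq I$ and*

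$$|(I-M_a)F_a|_{2q}\le|G-G_0|_q^{1/2},\qquad a=1{:}t.$$

**Proof.** Let $F=UG^{1/2}$ be the polar decomposition in which $U^TU$ is the orthogonal projector onto the range of $G$. Let $J_a$ be the coordinate projector that selects the columns of $F_a$, and put $M_a=UJ_aU^T$. Then $\sum_aM_a=UU^T\preceq I$. Since $G_0^{1/2}$ commutes with $J_a$,

$$(I-M_a)FJ_a=U(I-J_a)G^{1/2}J_a=U(I-J_a)(G^{1/2}-G_0^{1/2})J_a.$$

Ando's inequality [1] says that, for positive semidefinite $G$ and $G_0$, every unitarily invariant norm of $G^{1/2}-G_0^{1/2}$ is at most that of $\big((G-G_0)^2\big)^{1/4}$. In the Schatten $2q$-norm the latter equals $|G-G_0|_q^{1/2}$. □

**Lemma A.2.** *In the notation of Section 6, let the real matrices $M_{za}\succeq0$ satisfy $\sum_aM_{za}\preceq I$ for each $z$, and put $T_v=M_{y_eb}M_{x_ea}$ for $v=(e,a,b)\in\mathcal V$. If $P\succeq0$ has rank at most $k$ and $|P|_p=1$, then*

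$$\Big(\sum_v|T_vPT_v|_p^p\Big)^{1/p}\le|\mathcal E|^{1/p}\,\omega_k^{1/r}.$$

**Proof.** Define complex powers of $P$ on its range, and take them to be zero on its null space. The block diagonal matrix

$$f(\zeta)=\operatorname{diag}\big(T_vP^{p\zeta}T_v\big)_{v\in\mathcal V}$$

is analytic and bounded on $0\le\operatorname{Re}\zeta\le1$. We must estimate $|f(1/p)|_p$.

If $\operatorname{Re}\zeta=0$, all the factors are contractions, so $|f(\zeta)|_\infty\le1$.

If $\operatorname{Re}\zeta=1/2$, then $\Psi=P^{p\zeta}$ has rank at most $k$ and $|\Psi|_2=1$. Moreover,

$$|T_v\Psi T_v|_2=|M_{y_eb}M_{x_ea}\Psi M_{y_eb}M_{x_ea}|_2\le|M_{x_ea}^{1/2}\Psi M_{y_eb}^{1/2}|_2.$$

Comparison with (6.1) gives $|f(\zeta)|_2\le(|\mathcal E|\,\omega_k)^{1/2}$.

If $\operatorname{Re}\zeta=1$, then $P^{p\zeta}=SKS$, where $S=P^{p/2}$, $|S|_2=1$ and $K$ is a contraction. Hence

$$|T_vP^{p\zeta}T_v|_1\le|T_vS|_2\,|ST_v|_2.$$

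For fixed $e$, since $M_{za}^2\preceq M_{za}$, the sum over the triples $v=(e,a,b)$ satisfies

$$\sum_vT_v^TT_v\preceq\sum_aM_{x_ea}\Big(\sum_bM_{y_eb}^2\Big)M_{x_ea}\preceq I.$$

In the same way, $\sum_vT_vT_v^T\preceq I$. By the Cauchy–Schwarz inequality, these triples contribute at most 1 to the trace norm of $f(\zeta)$. Thus $|f(\zeta)|_1\le|\mathcal E|$.

We now apply the three lines theorem for Schatten norms [19], Chapter 2. It states that if $|f(\zeta)|_{1/\tau_j}\le m_j$ on the lines $\operatorname{Re}\zeta=\tau_j$, $j=0,1$, then $|f(\tau)|_{1/\tau}\le m_0^{1-\theta}m_1^\theta$ at $\tau=(1-\theta)\tau_0+\theta\tau_1$, for $0\le\theta\le1$. For $p\ge2$, the lines $0$ and $1/2$ give

$$|f(1/p)|_p\le(|\mathcal E|\,\omega_k)^{1/p}.$$

For $p\le2$, the lines $1/2$ and $1$ give

$$|f(1/p)|_p\le(|\mathcal E|\,\omega_k)^{1/q}\,|\mathcal E|^{1-2/q}=|\mathcal E|^{1/p}\omega_k^{1/q}.\qquad\square$$

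## References

[1] T. Ando, Comparison of norms $|||f(A)-f(B)|||$ and $|||f(|A-B|)|||$, Math. Z. 197 (1988) 403–409.

[2] T. Ando, M. Lin, Proof of a conjectured lower bound on the chromatic number of a graph, Linear Algebra Appl. 485 (2015) 480–484.

[3] R. Araiza, C. Griffin, T. Sinclair, An index for inclusions of operator systems, arXiv:2203.05710.

[4] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy, Proof verification and the hardness of approximation problems, J. ACM 45 (1998) 501–555.

[5] G. Coutinho, T.J. Spier, S. Zhang, Conic programming to understand sums of squares of eigenvalues of graphs, arXiv:2411.08184.

[6] C. Elphick, Q. Tang, S. Zhang, A spectral lower bound on chromatic numbers using $p$-energy, preprint, 2025.

[7] H. Fang, D.P. O'Leary, Modified Cholesky algorithms: a catalog with new approaches, Math. Programming 115 (2008) 319–349.

[8] U. Feige, S. Goldwasser, L. Lovász, S. Safra, M. Szegedy, Interactive proofs and the hardness of approximating cliques, J. ACM 43 (1996) 268–292.

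[9] M.C. Golumbic, Algorithmic Graph Theory and Perfect Graphs, Academic Press, New York, 1980.

[10] N.I.M. Gould, On practical conditions for the existence and uniqueness of solutions to the general equality quadratic programming problem, Math. Programming 32 (1985) 90–99.

[11] M. Grötschel, L. Lovász, A. Schrijver, The ellipsoid method and its consequences in combinatorial optimization, Combinatorica 1 (1981) 169–197.

[12] P. Hausladen, W.K. Wootters, A 'pretty good' measurement for distinguishing quantum states, J. Modern Opt. 41 (1994) 2385–2390.

[13] N.J. Higham, S.H. Cheng, Modifying the inertia of matrices arising in optimization, Linear Algebra Appl. 275–276 (1998) 261–279.

[14] Z. Ji, A. Natarajan, T. Vidick, J. Wright, H. Yuen, MIP* = RE, Commun. ACM 64 (11) (2021) 131–138; full version arXiv:2001.04383.

[15] L. Lovász, On the Shannon capacity of a graph, IEEE Trans. Inform. Theory 25 (1979) 1–7.

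[16] L. Mančinska, D.E. Roberson, A. Varvitsiotis, On deciding the existence of perfect entangled strategies for nonlocal games, Chicago J. Theoret. Comput. Sci. (2016), Article 5.

[17] L. Mančinska, P. Spaas, T. Spirig, Gap-preserving reductions and RE-completeness of independent set games, preprint, 2025.

[18] R. Raz, A parallel repetition theorem, SIAM J. Comput. 27 (1998) 763–803.

[19] B. Simon, Trace Ideals and Their Applications, second ed., American Mathematical Society, Providence, 2005.

[20] L. Tunçel, S.A. Vavasis, J. Xu, Computational complexity of decomposing a symmetric matrix as a sum of positive semidefinite and diagonal matrices, arXiv:2209.05678.

[21] H. Yuen, A parallel repetition theorem for all entangled games, in: Proceedings of ICALP 2016, LIPIcs 55, Article 77.
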